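# The memory needed to match the Piyavskii–Shubert algorithm in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Piyavskii–Shubert algorithm for Lipschitz functions of two variables is shown to have, in the worst case, no efficient analog with depth–first memory. For small $\epsilon$ and $C\log^2(1/\epsilon)\le N\le\epsilon^{-1/60}$, a family of functions on the unit square is constructed on which the algorithm halts within $N$ evaluations. Here it uses Euclidean cones, starts at the centre and is given the sharp Lipschitz constant. On the same family, any randomized algorithm with $c\sqrt N$ bits of memory needs more than $\epsilon^{-1/4}$ evaluations to find a maximizer to within $\epsilon$ with constant probability. Conversely, a run of length $N$ of the grid–rounded algorithm on the square can be reproduced with $N^{1/2+\delta}$ bits and $N^{O(1/\delta)}$ evaluations, up to factors polynomial in the number of digits used.

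## 1 Introduction

We ask how much *memory* is needed to maximize a Lipschitz function with few function evaluations. A *maximizer to within $\epsilon$* is a point $x$ with $f(x)>\max f-\epsilon$. Memory is counted in bits, since one unrestricted real number could encode everything an algorithm has seen.

**Definition 1.1** *An* algorithm *carries an integer state, initially $0$. Its $t$-th evaluation point, or its decision to stop and its answer, is an arbitrary function of $t$, the state and a random string. The next state is an arbitrary function of these and of the exact value observed. The algorithm* uses $S$ bits *if its state stays in $\{0,\dots,2^S-1\}$.*

A grid search needs only $O(\log(1/\epsilon))$ bits, and in fixed dimension its worst–case work has the optimal order. Memory can therefore matter only on functions where an adaptive method does much better than a grid. The standard adaptive method is that of Piyavskii [17] and Shubert [18], studied in several variables by Mladineo [15]. We allow it any tie–breaking and small errors.

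**Definition 1.2** *Let $0\le\gamma<\epsilon/6$. A* $\gamma$-run *of the Piyavskii–Shubert algorithm is a sequence of samples $(x_t,y_t)$, with $x_1$ the centre of the domain, such that $|y_t-f(x_t)|\le\gamma$ and*

$$U_t(x_{t+1})\ge\max U_t-\gamma,\qquad\text{where}\quad U_t(x)=\min_{s\le t}\,\bigl(y_s+|x-x_s|\bigr).$$

*It* halts *at the first $t$ for which $U_t(x_{t+1})\le\max_{s\le t}y_s+\epsilon/2$.*

We call $y_s+|x-x_s|$ the *cone* of a sample, and $U_t$ the *envelope*. On halting, the best sample is a maximizer to within $\epsilon$.

This algorithm stores every sample. Murray and Stephens [16] gave a depth–first version for one variable which stores $O(\log(1/\epsilon))$ numbers, and found experimentally that it does little extra work. In one variable a sample splits the problem in two, so the algorithm is a best–first tree search. Such searches can be imitated in memory linear in the depth with logarithmic overhead; see Helmert et al. [8]. Tree searches are also optimal up to a constant in fixed dimension when the supplied Lipschitz constant exceeds the true one by a fixed fraction; see Bachoc et al. [1] and Zhao [19]. With the sharp constant, however, the multivariate Piyavskii–Shubert algorithm can be far faster than the bounds for these searches [1].

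We show that this advantage cannot always be retained in small memory. On the unit square there are families on which Piyavskii–Shubert halts after $O(\log^4(1/\epsilon))$ evaluations, while every algorithm storing $O(\log(1/\epsilon))$ numbers of $O(\log(1/\epsilon))$ bits needs more than $\epsilon^{-1/4}$. This holds even if the algorithm is designed for the family and need not certify its answer. We also show that about $\sqrt N$ bits is the threshold for matching a rounded run of length $N$ with polynomial work.

Memory lower bounds are known for convex optimization in high dimension [12], for noisy batched Lipschitz bandits [11], and for selection in heap–ordered trees [2]. We know of no earlier result in which limited memory forces more than a polylogarithmic increase in the work of noiseless Lipschitz maximization in fixed dimension.

Section 2 treats a discrete problem which is hard in small memory. In section 3 we construct functions on which Piyavskii–Shubert solves that problem, and obtain the lower bound, Theorem 3.7. Section 4 contains the matching upper bound, Theorem 4.3.

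Throughout, distances are Euclidean, functions have Lipschitz constant $1$, and $|f|\le2$.

## 2 Conceptual Problem

In the following problem, a label can be read only by an algorithm which knows the sum of two earlier labels. Write $e_1,e_2$ for the coordinate vectors.

**Problem 2.1** *Let $n\ge2$. Each node $w\in\{1,\dots,n\}^2$ has an independent uniform* label *$\ell_w\in\{M,\dots,2M-1\}$. Put $\ell_w=M$ when $w$ has a zero coordinate. The* key *of $w$ is*

$$k_w=\ell_{w-e_1}+\ell_{w-e_2}.$$

*A* probe *$(w,k)$ is a* hit *on $w$ if $k=k_w$, and then returns $\ell_w$. Otherwise it reports a miss. The object is to hit $(n,n)$.*

The *successors* of $w$ are the nodes among $w+e_1$ and $w+e_2$. The next lemma adapts two known ideas: Cook's path argument for pebbling [4], and the encoding argument which transfers pebbling bounds to algorithms with a random oracle [5, 6].

**Lemma 2.2** *An algorithm which uses $S$ bits and at most $T$ probes hits $(n,n)$ with probability at most*

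$$\vartheta+T\,2^S\,\vartheta^{\lfloor n/2\rfloor},\qquad\text{where}\quad\vartheta=n^2T/M.\tag{1}$$

**Proof:** Fix the random string. Call a node $u$ *remembered at time $t$* if, after the $t$-th probe, a successor of $u$ is hit before any hit on $u$. Let $\tau_u$ be the time of the first such hit.

Let $P$ be a set of $j$ nodes remembered at time $t$, no two with a common successor. We claim that all labels can be recovered from $t$, the state at time $t$, the set $P$, the times $\tau_u$ for $u\in P$, and the labels outside $P$.

To see this, simulate the algorithm from time $t$, and consider a probe $(w,k)$ at time $\tau$. At most one predecessor $u$ of $w$ lies in $P$. If there is one and $\tau<\tau_u$, the probe is a miss. If $\tau=\tau_u$, it is a hit, and subtracting the other predecessor's label from $k$ gives $\ell_u$. In all other cases $k_w$ is already known. To answer a hit we need $\ell_w$. If $w\in P$, then $\tau_w<\tau$, so this label has already been recovered. This proves the claim.

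For a given time and state, at most $(n^2T)^jM^{n^2-j}$ labellings therefore admit such a set $P$. In particular, some node is remembered at time $0$ with probability at most $\vartheta$.

Suppose that this does not happen, and that $(n,n)$ is hit. A *chain* is a sequence of hits, at increasing times, along a directed path from a node with a coordinate equal to $1$ to $(n,n)$. Observe that if $w$ is hit at time $\tau>t$, then each predecessor of $w$ not remembered at time $t$ is hit strictly between $t$ and $\tau$. Taking $t=0$ shows that a chain exists.

Choose a chain whose first hit is as late as possible, say at time $t$. By symmetry, suppose it starts in column $1$. For each even $I\le n$ it contains a node $(I,J)$, hit after time $t$. Some node below $(I,J)$ in column $I$ is remembered at time $t$, since otherwise the observation would give a chain starting later. These $\lfloor n/2\rfloor$ nodes lie in distinct even columns, so no two share a successor. Summing over times and states gives the second term of (1). ■

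## 3 The Construction

We now build functions on which the Piyavskii–Shubert algorithm itself solves Problem 2.1. The function is nearly constant at the points of a lattice, so the algorithm first samples that lattice. This leaves one peak of the envelope in each lattice cell. A low value at one peak gives a cone which slightly displaces the next peak, and these displacements carry the labels.

**Parameters.** Let $\epsilon$ be small and $C\log^2(1/\epsilon)\le N\le\epsilon^{-1/60}$, where $C$ is a large absolute constant. Put $r=1/\sqrt2$, $\mu=\epsilon^{-1/60}$ and

$$M=\lceil\mu^{17}\rceil,\qquad h=\mu^{-75},\qquad\alpha=16Mh,\qquad\Delta=\mu^{-40},\qquad Y=\mu^{-38}.$$

Let $K$ be the least even integer with $(2/(1+r))^{K-1}\ge300M$. Let $n=\lfloor c_1\sqrt N/\log\mu\rfloor$, and let $m$ be the least power of two with $m\ge(n+1)(K+2)$. Since $K=O(\log\mu)$, we can fix $c_1>0$ so that $2(m+1)^2\le N$. We take $C$ large enough that $n\ge80$.

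We work on $[0,m]^2$ with tolerance $E=m\epsilon$ and error allowance $m\gamma$, where $\gamma\le\epsilon^C$. Replacing $f(x)$ by $f(mx)/m$ returns us to the unit square. Since $m^2\le\mu$,

$$KY^2=o(h),\quad M\alpha=o(\Delta),\quad m\Delta=o(Y),\quad Y^2=o(E),\quad E=o(\alpha).\tag{2}$$

All estimates are as $\epsilon\to0$, uniformly in $N$, the labels and the run.

A *site* is the centre of a cell of $\mathbb Z^2$, and its *room* is the disc of radius $100Y$ about it. The *layer* $s(x)$ of a site or lattice point is the sum of its coordinates. For a point $v+z$ in the room of $v$ we use the coordinates

$$\xi=r(z_1+z_2),\qquad\eta=r(z_1-z_2).$$

**Construction 3.1 (The circuit)** *The following sites and directed edges form the* circuit. *All other sites are* idle.

1. For each node $w=(I,J)$ there is an *adder* at $P_w=(\frac12,\frac12)+I(K+1,1)+J(1,K+1)$.
2. For $w\ne(n,n)$, the adder leads to a *reader* at $P_w+(1,0)$, which leads to a *fork* at $P_w+(1,1)$. For each successor $w+e_i$, a straight path of $K-1$ *wire* sites leads from the fork to $P_{w+e_i}$.
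3. If the $i$-th coordinate of $w$ is $1$, a *source* at $P_w-e_i$ leads to $P_w$.
4. The last adder leads through two wire sites to the *mirror* $g=P_{(n,n)}+(3,0)$. A source at $g-e_2$ also leads to $g$.
5. The mirror leads to the *summit* $v^*=g+(1,1)$. So do two sources at $v^*+e_1$ and $v^*+e_2$, called *guards*.

Two circuit sites at distance $1$ are always joined by an edge. The only circuit sites at distance less than $2$ from $g$ are its predecessors and $v^*$. Adders and forks have odd layer, and $g$ has even layer.

**Values at the lattice points.** Let $p=g+(\frac12,\frac12)$ and $p'=g+(\frac32,\frac32)$. For a lattice point $q$, put

$$a(q)=\begin{cases}-s(q)\Delta&\text{if }s(q)\text{ is odd and }s(q)\le s(p),\\-40Y&\text{if }q=p',\\0&\text{otherwise.}\end{cases}$$

We prescribe a function $F_0$ to equal $-r+a(q)$ within distance $Y^3$ of $q$. In a room, the cones from the four corners of the cell are then, up to $O(Y^2)$,

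$$a_{NE}-\xi,\qquad a_{SW}+\xi,\qquad a_{SE}-\eta,\qquad a_{NW}+\eta.\tag{3}$$

The largest value of their minimum is the smaller of the two averages over opposite corners. At the guards it is $-20Y$. At the summit it is

$$\lambda^*=\tfrac12\bigl(a(p)+a(p')\bigr),\qquad\text{so that}\quad-21Y<\lambda^*\le-20Y-\Delta.$$

At every other circuit site $v$ it is $-s(v)\Delta$.

**Values in the rooms.** Give each circuit site other than a source a reference point $o_v$ and a level $\lambda_v$, as follows. Here $s=s(v)$ and $\xi^*=\frac12(a(p')-a(p))$.

| Site | $(\xi,\eta)$ of $o_v$ | $\lambda_v$ |
|---|---|---|
| mirror | $(15Y,\,12Y)$ | $a(p)-15Y$ |
| summit | $(\xi^*,\,2Y)$ | $\lambda^*$ |
| other, $s$ odd | $(s\Delta,\,0)$ | $-s\Delta$ |
| other, $s$ even, predecessor on the left | $(-\Delta,\,s\Delta)$ | $-s\Delta$ |
| other, $s$ even, predecessor below | $(-\Delta,\,-s\Delta)$ | $-s\Delta$ |

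For a source put $o_u=u$. If $u$ is a circuit site other than $g$ and $v^*$, with successor $v=u+e$, prescribe on its room

$$F_0(o_u+z)=\lambda_v-\langle o_v-o_u,e\rangle-\varphi_u(z),\tag{4}$$

where $\varphi_u$ is given below.

| Site | wire | adder | reader | fork | source |
|---|---|---|---|---|---|
| $\varphi_u(z)$ | $\beta\langle z,e\rangle$ | $\frac12(z_2-z_1)$ | $0$ | $z_2$ | $D_u-\langle z,e\rangle$ |

For a fork, the two successors give the same formula (4), by reflection in the diagonal through the fork.

Put $\alpha'=2(1+r)(1+2r)\alpha$. The constant $D_u$ is $\alpha'M$ for a source of an adder, $0$ for the source of the mirror, and $-rY$ for a guard. The two wire sites before the mirror have $\beta=r$. On a wire leaving a fork in direction $e_i$, where $i\in\{1,2\}$, choose $\beta\in[r,1]$ so that

$$\Bigl(\frac{1+\beta}{1+r}\Bigr)^{K-1}\frac{i\,h}{1+r}=\alpha'.\tag{5}$$

This is possible by the choice of $K$, since $1\le(1+r)\alpha'/(ih)\le300M$.

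In the idle rooms and the summit room, put $F_0=-r$. Finally, within distance $Y$ of $o_g$, put

$$F_0(x)=-r+a(p)+\frac{(14Y)^2}{4r}-|x-p|.\tag{6}$$

**Lemma 3.2** *These values extend to a function $F_0:[0,m]^2\to[-2,-r]$ with Lipschitz constant $1$.*

**Proof:** Each prescribed piece has Lipschitz constant $1$. Up to $O(Y)$, the values are $-r$ near lattice points, $-\sqrt2$ near the mirror, and $-r$ or $-1$ in the other rooms. Hence the Lipschitz inequality between two pieces holds with a constant margin, except between the mirror and its four corners.

For the corner $p$ it follows from (6), since $(14Y)^2/4r>Y^3$. On the mirror piece, $\xi\ge14Y$ and $|\eta|\le13Y$. For another corner, the difference of values is thus at most $r-14Y+o(Y)$, while the distance is at least $r-13Y-o(Y)$.

Now take the extension $\inf_{x'}(F_0(x')+|x-x'|)$ over the prescribed points [13], and truncate it to $[-2,-r]$. ■

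The function $F_0$ does not depend on the labels. Given labels, we obtain $F$ from $F_0$ by replacing $\varphi_u=0$, at the reader $u$ of each node $w\ne(n,n)$, with

$$\varphi_u(z)=\min\Bigl\{\ell_wh,\ \max\bigl(0,\ \tfrac{\alpha}{4}-|z-k_w\alpha e_1|\bigr)\Bigr\}.\tag{7}$$

This is a well whose position is the key and whose depth is the label. Its flat bottom has radius at least $\alpha/8$. Since $F_0$ is constant in that room, $F$ still has Lipschitz constant $1$.

We now follow a run on $F$, ignoring the halting test.

**Lemma 3.3** *The first $(m+1)^2$ samples consist of one within $Y^3$ of each lattice point.*

**Proof:** Let $\Lambda_0$ consist of the centre. Obtain $\Lambda_{j+1}$ by adding to $\Lambda_j$ the points of the square farthest from it, at distance $R_j$ say. Each $\Lambda_j$ is the part lying in the square of a square lattice, upright or diagonal, which is symmetric in the sides of the square. The new points are the vertices of its Voronoi cells. After $O(\log m)$ stages we reach the integer points of even layer, and then all integer points.

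At each stage $R_j\ge1$, and the new points are at least $\sqrt2R_j$ apart. The Voronoi cells are squares, so there is an absolute constant $c_2\in(0,1)$ with

$$\operatorname{dist}(x,\Lambda_j)\le R_j-c_2\operatorname{dist}(x,\Lambda_{j+1}\setminus\Lambda_j).$$

Suppose the samples so far are one within $\omega\ge m\gamma$ of each point of $\Lambda_j$, and one within $5\omega/c_2\le Y^3$ of each of some, but not all, of the new points. At an unsampled new point the envelope is at least $R_j-r-2\omega$. Everywhere it is at most $\operatorname{dist}(x,\Lambda_j)-r+2\omega$. The next sample is therefore within $5\omega/c_2$ of a new point. That point has not been sampled before, since the envelope near a sampled point is at most $-r+o(1)$.

The error thus grows by a constant factor at each stage, and ends at $m^{O(1)}\gamma$. This is below $Y^3$ when $C$ is large. ■

From now on a *near–maximizer* in a room is a point at which the envelope is within $Y^3$ of its maximum over that room.

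Let $u$ and $v=u+e$ be as in (4). The cone of a sample at $o_u+z$ takes, at a point $o_v+z'$ of the room of $v$, the value

$$\lambda_v-D+\langle z',e\rangle+O(Y^2),\qquad\text{where}\quad D=\varphi_u(z)+\langle z,e\rangle.\tag{8}$$

We call $D$ the *signal* from $u$ to $v$. A source sends the signal $D_u$ wherever it is sampled.

**Lemma 3.4** *Let $v$ be a circuit site other than a source or the summit. Suppose the envelope in its room is the minimum of the corner cones and the cones of its predecessors, and that the signals are $o(\Delta)$. Let $o_v+z$ be a near–maximizer.*

*(a) If $v$ has one predecessor $v-e$, with signal $D\ge0$, then*

$$z=\frac{D}{1+r}\,e+O(Y^2).$$

*(b) If $v$ has signals $D_1,D_2$ from $v-e_1,v-e_2$, and either $v=g$ or $|D_1-D_2|\le(D_1+D_2)/(1+2r)$, then*

$$z_1+z_2=\frac{D_1+D_2}{1+2r}+O(Y^2),\qquad z_1-z_2=D_1-D_2+O(Y^2).$$

*In both cases the maximum over the room is $\lambda_v+o(\Delta)$.*

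**Proof:** Subtract $\lambda_v$, and first ignore the errors in (3) and (8).

For (a), take $e=e_1$, the other case being symmetric. By the choice of $o_v$, the cones from the north–east corner, the south–east corner and the predecessor are

$$-r(z_1+z_2),\qquad-r(z_1-z_2),\qquad-D+z_1.$$

They agree at the stated point, and the other two corner cones are nonnegative there.

For (b), use $-r(z_1+z_2)$, $-D_1+z_1$ and $-D_2+z_2$. These also agree at the stated point. At an adder the hypothesis gives $z_1,z_2\ge0$ there, so the other corner cones are no lower. At the mirror they are higher by at least $2Y$.

In each case the three gradients positively span the plane. The minimum of the three cones therefore falls at a fixed linear rate away from the stated point. Errors of $O(Y^2)$ in the cones can thus move a near–maximizer by only $O(Y^2)$. ■

At the summit the cones from $p$ and $p'$ have almost opposite gradients, so they leave a nearly level ridge. Let $\Sigma$ be the segment $\xi=\xi^*$, $|\eta-2Y|\le Y/2$ of the summit room. The next lemma shows that the position of the mirror sample selects a point of this ridge.

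**Lemma 3.5** *Suppose the mirror is sampled within $o(Y)$ of $o_g$, at a point with $\eta$-coordinate $\eta_g$. Each cone from a corner or predecessor of the summit is at least $\lambda^*-O(Y^2)$ on $\Sigma$. If the envelope in the summit room is the minimum of these seven cones, then every near–maximizer satisfies*

$$\xi=\xi^*+O(Y^2),\qquad\eta=14Y-\eta_g+O(Y^2).$$

**Proof:** The points $g,p,v^*,p'$ are collinear and spaced $r$ apart. Expanding distances to second order and using (6), the cones from $p$, $p'$ and the mirror are, up to $O(Y^3)$,

$$C_p=a(p)+\xi+\frac{\eta^2}{2r},\qquad C_{p'}=a(p')-\xi+\frac{\eta^2}{2r},\qquad C_g=C_p+\frac{(14Y)^2-(\eta+\eta_g)^2}{4r}.$$

The last formula uses

$$\frac{\eta_g^2}{2r}+\frac{\eta^2}{2r}-\frac{(\eta-\eta_g)^2}{4r}=\frac{(\eta+\eta_g)^2}{4r}.$$

Up to $O(Y^2)$, the other two corner cones are $\pm\eta$, and the guard cones are

$$\lambda^*+r\bigl(Y-(\xi-\xi^*)\pm(\eta-2Y)\bigr).$$

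The first assertion follows.

For fixed $\eta$, the maximum over $\xi$ of $\min(C_p,C_{p'},C_g)$ is attained at $\xi^*+O(Y^2)$, and equals

$$W(\eta)=\lambda^*+\frac{\eta^2}{2r}+\min\Bigl\{0,\ \frac{(14Y)^2-(\eta+\eta_g)^2}{8r}\Bigr\}.$$

Put $\eta^*=14Y-\eta_g=2Y+o(Y)$. At the corresponding point the other four cones exceed $\lambda^*+Y/2$. Hence the envelope at a near–maximizer is at least $W(\eta^*)-O(Y^3)$, which exceeds $\lambda^*$.

At such a point the cones $C_p$ and $C_{p'}$ force $\xi=\xi^*+O(Y^2)$. The guards then force $|\eta-2Y|\le Y+O(Y^2)$. On this range the slope of $W$ is $\eta/r\ge Y$ to the left of $\eta^*$, and $(3\eta-\eta_g)/4r\le-Y$ to the right. Since $W(\eta)\ge W(\eta^*)-O(Y^3)$, we obtain $\eta=\eta^*+O(Y^2)$. ■

For each integer $k\in[2M,4M]$, let $\Sigma_k$ be the part of $\Sigma$ on which

$$\bigl|\eta-2Y+r(1+r)k\alpha\bigr|\le\alpha/4.$$

These segments are more than $\alpha/2$ apart.

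**Lemma 3.6** *Every run on $F$ enters the summit room within $N$ samples. Its first sample there is within $O(Y^2)$ of $\Sigma_k$, where $k=k_{(n,n)}$. Just before this sample, the envelope is at most $\lambda^*+O(Y^2)$ everywhere, and at least $\lambda^*-O(Y^2)$ on $\Sigma$.*

**Proof:** We first compute the signals, supposing that each circuit site is sampled after its predecessors and as described in Lemma 3.4. We then show that this must happen.

Suppose the reader of $w$ is sampled with $z_1=k_w\alpha+o(\alpha)$ and $z_2=O(Y^2)$. This is in the flat bottom of the well, so its signal, which is sent upwards, is $\ell_wh+O(Y^2)$. In particular the error in $z_1$ is not passed on.

By Lemma 3.4(a), the fork then sends $i\,\ell_wh/(1+r)+O(Y^2)$ in direction $e_i$. Each wire site multiplies its signal by $(1+\beta)/(1+r)$ and adds $O(Y^2)$. By (5) and (2), the next adder receives

$$\alpha'\ell_w+O(KMY^2)=\alpha'\ell_w+o(\alpha).$$

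Two labels differ by less than a third of their sum, and $1/3<1/(1+2r)$, so Lemma 3.4(b) applies at adders. The adder of a node $w'$ therefore sends

$$\tfrac12(z_1+z_2)=(1+r)k_{w'}\alpha+o(\alpha).$$

By Lemma 3.4(a), its reader is sampled as supposed above. The sources of the adders supply the boundary labels $M$, so this holds at all readers by induction. All these signals are positive and $O(M\alpha)=o(\Delta)$.

At the mirror, Lemma 3.4(b) gives

$$\eta_g=12Y+r(1+r)k\alpha+o(\alpha).$$

Lemma 3.5 then places the summit sample within $O(Y^2)$ of $\Sigma_k$.

It remains to justify the order of the samples and the hypotheses of the two lemmas. After the lattice has been sampled, the envelope is at most $O(Y^2)$ everywhere, and below $-60Y$ outside the rooms. In a room which has been sampled it is below $-1/2$. The following cones exceed $1/4$, and so play no part:

- the cone of an idle sample, in any other room;
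- the cone of a sample given by (4), in a room whose site is at distance at least $\sqrt2$;
- the cone of the mirror, in a room whose site is at distance at least $2$.

Assume that the summit is unsampled, and that all circuit samples so far have followed their predecessors and are as computed above. Then the envelope is at least $\lambda^*-O(Y^2)$ on $\Sigma$, by the formulas in the proof of Lemma 3.5. So the next sample lies in an unsampled room. In an unsampled circuit room, only the corner cones and the cones of sampled predecessors matter, since no successor has been sampled.

Suppose the next sample is at a circuit site $v$ with an unsampled predecessor. Tracing back, we find an unsampled ancestor $u$ all of whose predecessors are sampled.

If $v\ne v^*$, then $s(u)<s(v)$. The envelope reaches $-s(u)\Delta-o(\Delta)$ in the room of $u$, by (3) or Lemma 3.4. In the room of $v$ it is at most $-s(v)\Delta+O(Y^2)$.

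If $v=v^*$, the envelope reaches at least $-20Y-O(Y^2)$ in the room of $u$. In the room of $v$ it is at most $\lambda^*+O(Y^2)$.

In both cases the room of $u$ is higher by at least $\Delta/2$, a contradiction. So the next sample is idle, or follows its predecessors and is as computed.

There are $m^2$ rooms, so the summit is reached within $(m+1)^2+m^2\le N$ samples. When it is chosen, the global maximum of the envelope is within $m\gamma$ of its maximum over that room, which is $\lambda^*+O(Y^2)$. ■

We can now prove the main result.

**Theorem 3.7** *There are absolute constants $c,C>0$ with the following property. For all sufficiently small $\epsilon$, and every $N$ with $C\log^2(1/\epsilon)\le N\le\epsilon^{-1/60}$, there is a finite family of functions on $[0,1]^2$ with Lipschitz constant $1$ such that:*

*(a) on every member, every $\gamma$-run with $0\le\gamma\le\epsilon^C$ halts within $N$ evaluations;*

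*(b) on a uniformly random member, an algorithm using at most $c\sqrt N$ bits and at most $\epsilon^{-1/4}$ evaluations returns a maximizer to within $\epsilon$ with probability at most $3\epsilon^{1/60}$.*

**Proof:** Define

$$\psi(x)=\min\Bigl\{\lambda^*-2E,\ \lambda^*-\frac E4-\operatorname{dist}(x,\Sigma)\Bigr\},\qquad\psi_k(x)=\lambda^*-\frac E4-\operatorname{dist}(x,\Sigma_k).$$

The family has one member for each labelling, namely the rescaling of

$$f=\max\{F,\psi,\psi_k\},\qquad k=k_{(n,n)}.$$

This function has Lipschitz constant $1$ and maximum $\lambda^*-E/4$.

(a) Consider a run on $F$. By Lemma 3.6 and (2), each sample $x_t$ before the summit satisfies

$$F(x_t)+\operatorname{dist}(x_t,\Sigma)\ge\lambda^*-O(Y^2)>\lambda^*-E/4.$$

Hence $f(x_t)=F(x_t)$. By induction on $t$, any run on $f$ is therefore a run on $F$ up to and including the choice of the summit point.

At that point $f\ge\psi_k\ge\lambda^*-E/4-O(Y^2)$, while the envelope is everywhere at most $\lambda^*+O(Y^2)$. The difference is $E/4+O(Y^2)<E/2$, so the run has halted by this sample.

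(b) The function $f_0=\max\{F_0,\psi\}$ does not depend on the labels. Since $\Sigma_k\subset\Sigma$, we have $\psi_k>\psi$ only within $2E$ of $\Sigma_k$.

Associate a region with each probe $(w,k)$, where $2M\le k\le4M$. For $w\ne(n,n)$, take the disc of radius $\alpha/4$ about $o_u+k\alpha e_1$, where $u$ is the reader of $w$. For $w=(n,n)$, take the points within $2E$ of $\Sigma_k$. These regions are disjoint by (2), and do not depend on the labels.

Outside the regions of the hits, $f=f_0$. In the region of a hit $(w,k)$, the value $f(x)$ is determined by $x$ and $\ell_w$. Each evaluation of $f$ can thus be simulated by one probe, with no additional state.

A maximizer to within $E$ has $f>\lambda^*-2E$, so it lies in the region of the hit on $(n,n)$. Treat the algorithm's answer as one more probe. Lemma 2.2 then applies with $T\le2\mu^{15}$, so that $\vartheta\le2/\mu$. Choose $c$ so that $c\sqrt N\le\frac n4\log_2\mu$. The probability of success is at most

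$$\frac2\mu+2\mu^{15}\,\mu^{n/4}\Bigl(\frac2\mu\Bigr)^{(n-1)/2}\le\frac3\mu,$$

since $n\ge80$ and $\mu$ is large. ■

**Corollary 3.8** *Fix $A>0$. For all sufficiently small $\epsilon$ there is a family of functions on the unit square on which every exact run of Piyavskii–Shubert halts within $O_A(\log^4(1/\epsilon))$ evaluations, but for which no algorithm using $A\log^2(1/\epsilon)$ bits and $\epsilon^{-1/4}$ evaluations finds a maximizer to within $\epsilon$ of every member with probability $1/2$.*

**Proof:** Take $N=\lceil(A/c)^2\log^4(1/\epsilon)\rceil$ in Theorem 3.7. ■

**Remarks:**

1. The gap in Corollary 3.8 is exponential in a power of the work of Piyavskii–Shubert. The memory allowed is that of the depth–first algorithm of [16], with numbers of $O(\log(1/\epsilon))$ bits.
2. The same gap occurs in every dimension $d\ge2$ on a sufficiently thin box $[0,1]^2\times[0,\omega]^{d-2}$. Make $f$ independent of the new coordinates. If $\omega\sqrt d\le\epsilon^C$, an exact run projects to an $\epsilon^C$-run, and the margin in the halting test absorbs the change in the envelope.

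## 4 Positive results

We now show that about $\sqrt N$ bits suffice in the plane. Let $\gamma=2^{-B}<\epsilon/6$, with $\epsilon<1$, and call the points of $\gamma\mathbb Z^2\cap[0,1]^2$ *grid points*. The *best point* of a set is its grid point of greatest envelope value, with ties broken lexicographically.

The *rounded run* always samples the best point of the square, and rounds values to the nearest multiple of $\gamma$. It is a $\gamma$-run. Let $N$ be its length.

The heights $H_t=U_{t-1}(x_t)$ do not increase. Give the $t$-th sample a closed disc about $x_t$. Its radius $\rho_t$ is $\max(H_t-y_t,\epsilon/2)$ rounded up to a multiple of $\gamma$, except that $\rho_1=2$. The *record* $(x_t,y_t,\rho_t)$ takes $O(B)$ bits.

For an odd integer $\nu$ and $0\le j<\nu$, the *cells with shift $j$* are the closed dyadic subsquares of $[0,2]^2-(j/\nu,j/\nu)$ with side at least $\epsilon/2$. Part (b) below is a separator estimate in the manner of Miller et al. [14], with shifts as in Chan [3]. The use of separators to save memory goes back to Lipton and Tarjan [10].

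**Lemma 4.1** *(a) On the grid points of a cell, the envelope is determined by the samples whose discs meet that cell.*

*(b) For some shift, the boundary of every cell meets only $O(\nu+B+BN/\nu)$ discs.*

**Proof:** (a) At a grid point, $U_t\le H_{t+1}$. If the disc of a sample $s\le t$ misses that point, then $s\ge2$ and its cone there exceeds $y_s+\rho_s\ge H_s\ge H_{t+1}$.

(b) Let $s<t$. The run has not halted before sample $t$, so

$$y_s+\epsilon/2<H_t\le y_s+|x_t-x_s|\le y_t+2|x_t-x_s|+2\gamma.$$

Thus $|x_t-x_s|>\epsilon/2$ and $\rho_t\le3|x_t-x_s|$. In particular, all radii lie in $[\epsilon/2,5]$, and $\log N=O(B)$.

Discs with radii in $[\rho,2\rho)$ have centres at least $\rho/3$ apart. Only $O(1+\sigma/\rho)$ of them can meet the boundary of a square of side $\sigma$. Summing over dyadic $\rho$, the discs of radius greater than $\sigma/\nu$ contribute $O(\nu+B)$.

Now let $\sigma\le1$ be a dyadic side length. Since $\nu$ is odd, the shifts $j/\nu$ are equally spaced modulo $\sigma$. A disc of radius at most $\sigma/\nu$ therefore meets the lines of the shifted grid of side $\sigma$ for at most six values of $j$. There are $O(B)$ side lengths, so for some $j$ there are $O(BN/\nu)$ such incidences altogether. Finally, the boundary of the cell of side $2$ is covered by those of its four children. ■

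A sample whose disc meets a cell $Q$ is a *boundary sample* of $Q$ if the disc meets $\partial Q$. Otherwise the disc lies inside $Q$, and the sample is *private* to $Q$.

The *summary* of $Q$ at a given time lists the records of its boundary samples in order. It also gives the numbers of private samples before, between and after them. The private records are not stored. They are recomputed by the following algorithm, in which $b\ge3$ is a parameter.

**Algorithm 4.2 (Replay)** *Given a cell $Q$ and its summary, let $k$ be the number of its private samples.*

1. Go through the samples whose discs meet $Q$, in the order given by the summary. Read the record of a boundary sample from the summary. For a private sample, find the current best point of $Q$ and its height, and evaluate $f$ there. Pass each record to the caller.
2. If $k\le b$, store all these records, and find best points directly.
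3. If $k>b$, store instead a subdivision of $Q$ into cells, called *leaves*, with their current summaries. Initially $Q$ is the only leaf, with an empty summary. To find the best point of $Q$, replay every leaf and compare the results. After each new record, update the summaries. While a leaf has more than $k/b$ private samples, replay it to build the summaries of its four children, and replace it by them.
4. After the last record, find and return the best point of $Q$, if there is one, and its height.

**Theorem 4.3** *Fix $0<\delta\le1$. There is a deterministic algorithm which, for every $f:[0,1]^2\to[-2,2]$ with Lipschitz constant $1$, returns the answer of the rounded run. It is not given the length $N$ of that run, and it uses $O_\delta(N^{1/2+\delta}B^3)$ bits and $(NB)^{O(1/\delta)}$ evaluations.*

**Proof:** A private sample of $Q$ was the best point of the whole square, and hence of $Q$. By Lemma 4.1(a), this point and its height are determined by the earlier records meeting $Q$. Every disc which meets a leaf also meets $Q$, so the summaries of the leaves can be maintained. Recursive calls have at most $k/b+1<k$ private samples. Thus Algorithm 4.2 is correct, by induction on $k$. A height has the form $y_s+|x-x_s|$ for a grid point $x$, and so can be held in $O(B)$ bits.

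Suppose first that we know a bound $\hat N\ge N$, and a shift as in Lemma 4.1(b) for the least odd $\nu\ge\sqrt{\hat N}$. Then every summary takes $O(B^2\sqrt{\hat N})$ bits. Put $b=\lceil3\hat N^\delta\rceil$.

Maintain leaves for the cell of side $2$ as in step 3, with threshold $\hat N/b$. Starting from the centre, obtain each new sample as the best point over these leaves. Keep the best sample so far, and stop when the halting test is met.

The recursion has depth $O(1/\delta)$. Within one call, fewer than $b$ cells of each side length are split, since they have disjoint sets of private samples. A cell of side less than $\epsilon$ has no private sample and is never split. Each call therefore has $O(bB)$ leaves, holds $O(bB^3\sqrt{\hat N})$ bits, and makes $O(\hat NbB)$ recursive calls. This gives the stated bounds with $\hat N$ in place of $N$.

In general, try $\hat N=1,2,4,\dots$, and for each try all $\nu$ shifts. Abandon an attempt if it needs more than $\hat N$ samples, or if a summary exceeds the bound supplied by Lemma 4.1(b) for $\hat N$ samples. A completed attempt is correct, and some attempt with $\hat N\le2N$ completes. The abandoned attempts do not affect the stated bounds. ■

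**Corollary 4.4** *Let $N$ be the length of the rounded run on $f$, with $\gamma$ the largest power of two not exceeding $\epsilon^C$. Consider algorithms which, for all small $\epsilon$ and every $f:[0,1]^2\to[-2,2]$ with Lipschitz constant $1$, find a maximizer to within $\epsilon$ with probability at least $1/2$, using*

$$N^\kappa\,(\log(1/\epsilon))^{O(1)}\ \text{bits}\qquad\text{and}\qquad(N\log(1/\epsilon))^{O(1)}\ \text{evaluations}.$$

*Such an algorithm exists for every $\kappa>1/2$, and for no $\kappa<1/2$.*

**Proof:** Existence follows from Theorem 4.3. For $\kappa<1/2$, apply Theorem 3.7 with length bound $\lfloor\epsilon^{-\theta}\rfloor$, where $\theta>0$ is small enough that the algorithm's work is below $\epsilon^{-1/4}$. Its memory is then $o(\epsilon^{-\theta/2})$, which contradicts part (b). ■

The last result shows that a gap like that of Corollary 3.8 needs both a second variable and a nearly sharp Lipschitz constant. It is a routine use of iterative deepening [9] and of counting arguments like those in [1, 7], included for comparison.

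**Proposition 4.5** *Fix $d$, and let $\epsilon\le1/2$. There is a deterministic algorithm which uses $O(\log(1/\epsilon))$ bits and finds a maximizer to within $\epsilon$ of every $f:[0,1]^d\to[-2,2]$ with Lipschitz constant $1$. Suppose some $\gamma$-run on $f$ halts after $N$ evaluations. Then the algorithm makes $O(N\log^2(1/\epsilon))$ evaluations if $d=1$, and $O(\theta^{-d}N\log^2(1/\epsilon))$ if $f$ has Lipschitz constant $1-\theta<1$.*

**Proof:** Keep a best point, and its value rounded down to a multiple of $\epsilon/4$. For $j=0,1,\dots$, traverse the dyadic cubes depth–first to depth $j$, evaluating $f$ at their centres. Do not subdivide a cube of depth $i$ and centre $x$ if $f(x)+\sqrt d\,2^{-i}$ is below the best value. Stop after the first pass with $\sqrt d\,2^{-j}\le\epsilon/2$. The traversal needs only the address of the current cube.

Cubes containing a maximizer are never discarded. After pass $j$, the best value is therefore within $\sqrt d\,2^{-j}+\epsilon/4$ of $\max f$. This proves correctness. It also shows that the centre $x$ of a subdivided cube of depth $i$ has $f(x)\ge\max f-O(2^{-i})$.

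By the halting test, some sample $x_s$ of the run then satisfies

$$\max f-O(2^{-i})\le f(x)\le f(x_s)+|x-x_s|\le\max f+\epsilon.$$

If $d=1$, this confines $x$ to two intervals of length $O(2^{-i})$ for each $s$. If $f$ has Lipschitz constant $1-\theta$, it gives $\theta|x-x_s|=O(2^{-i})$. So each depth of each pass has $O(N)$, respectively $O(\theta^{-d}N)$, subdivided cubes. ■

## 5 Summary

For functions of one variable, logarithmic memory is enough to match the work of the Piyavskii–Shubert algorithm up to logarithmic factors. We have shown that this fails on the unit square. With a sharp Lipschitz constant and depth–first memory, the work can rise from polylogarithmic in $1/\epsilon$ to a power of $1/\epsilon$, whatever algorithm is used. For rounded runs of length $N$, the memory threshold for polynomial overhead has exponent exactly $1/2$.

These are worst–case results, and the hard families depend on $\epsilon$. The exponents $1/4$ and $1/60$ have not been optimized, and we have not determined the threshold for cubes of dimension three or more.
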